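# How Small Must the Gap Be? A Sharp Truncation Threshold for AIPW Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The NA-AIPW strategy of Kato, Ariu, Imaizumi, Nomura and Qin (2022) identifies the better of two Gaussian arms. It combines the Neyman allocation (NA) with an augmented inverse probability weighting (AIPW) estimator. The running means inside the estimator are truncated at a level $C_\mu$, which has been treated as a technical constant. We show that it decides whether the strategy is optimal.

For small gaps there is a sharp threshold of order $1/C_\mu$. Below it, the strategy attains the known-variance lower bound exactly. Above it, the error exponent grows only linearly in the gap. Without truncation, the probability of misidentification with budget $T$ is $\exp(-(c+o(1))T^{2/3})$, and we determine $c$. No strongly consistent estimator based on an arm's own rewards restores exponential decay, but borrowing the other arm's mean does. We also disprove the conjecture that the doubly robust variant NA-DR is optimal: its exponent is zero at every gap.

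## 1 Introduction

We consider fixed-budget best arm identification with two arms. Arm $a\in\{1,0\}$ gives independent $\mathcal N(\mu_a,\sigma_a^2)$ rewards, and the gap is $\Delta=\mu_1-\mu_0>0$. In each round $t\le T$, a strategy pulls an arm $A_t$ and observes its reward $X_t$. At the end it recommends an arm. We write $P_T$ for the probability that it recommends arm $0$. Its *exponent* is the limiting value of $-T^{-1}\log P_T$.

Let $\bar\sigma=\sigma_1+\sigma_0$. No consistent strategy has an exponent above $\Delta^2/(2\bar\sigma^2)$, and the Neyman allocation attains this value when the variances are known (Glynn and Juneja, 2004; Kaufmann et al., 2016). For unknown variances, Kato et al. (2022) propose NA-AIPW and state that it matches the bound up to $O(\Delta^3)$. Kato (2023, 2024) develops this approach further.

The AIPW estimator uses a *plug-in* estimate of each mean, here the running average truncated to $[-C_\mu,C_\mu]$. Both Kato et al. (2022) and Kato (2023) advise that any large $C_\mu$ will do. The central limit theorem supports this advice, since the limit law does not involve $C_\mu$. We ask how $P_T$ depends on $C_\mu$.

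The answer comes from one event. Suppose the first reward of an arm is misleading by an amount $y$, and the randomization then skips that arm for $m$ rounds. The AIPW estimator imputes the misleading value in each of these rounds, so it accumulates an error $my$. The negative log-probability of the event is only about $\ell m+y^2/(2\sigma^2)$, where $\ell$ is the cost of skipping the arm for one round. We prove that, to leading order, this event and ordinary Gaussian fluctuation account for all misidentification. Table 1 lists the consequences.

**Table 1.** Guarantees for small gaps. The constant $\beta$, defined in Section 3, is of order $1/C_\mu$.

| Strategy | Kato et al. (2022) | This paper |
|---|---|---|
| NA-AIPW, $\Delta$ below $\beta\bar\sigma^2$ | optimal up to $O(\Delta^3)$ | exactly optimal |
| NA-AIPW, $\Delta$ above $\beta\bar\sigma^2$ | same bound, constant depending on $C_\mu$ | exponent $\sim\beta\Delta-\beta^2\bar\sigma^2/2$ |
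| NA-AIPW, $C_\mu=\infty$ | not covered | $-\log P_T\sim cT^{2/3}$ |
| NA-DR | conjectured optimal | $-\log P_T\sim(6/\pi^2)^{1/3}cT^{2/3}$ |
| Guarded NA-AIPW (Section 5) | not considered | exactly optimal, no $C_\mu$ |

**Organization.** Section 2 recalls the lower bound, and Section 3 defines the strategy. Section 4 gives the main theorems. Section 5 treats other recommendation rules, and Section 6 discusses related work. Formal proofs are in the appendices.

## 2 Lower bound

Fix the variances. A strategy is *consistent* if its probability of misidentification tends to zero for all distinct means.

**Proposition 2.1** (Kaufmann et al., 2016, Theorem 12, Gaussian case). *Every consistent strategy satisfies*
$$\limsup_{T\to\infty}-\frac1T\log P_T\le\frac{\Delta^2}{2\bar\sigma^2}.$$

The truncated, untruncated and guarded AIPW strategies below are consistent. Their estimation errors are averages of martingale differences with bounded second moments.

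## 3 The NA-AIPW strategy and its starvation rate

Throughout, $b=1-a$ is the arm other than $a$.

### 3.1 Sampling rule

Let $N_{a,t}$ be the number of pulls of arm $a$ before round $t$. Let $\tilde\mu_{a,t}$ and $\tilde\sigma^2_{a,t}$ be the empirical mean and variance of those rewards, both with divisor $N_{a,t}$.

Set $A_1=1$ and $A_2=0$. For $t\ge3$, draw $\gamma_t$ uniformly from $[0,1]$ and pull arm $1$ if and only if $\gamma_t\le w_{1,t}$, where
$$w_{a,t}=g_a(\tilde\sigma^2_{a,t},\tilde\sigma^2_{b,t}).$$

**Assumption 3.1.** For some $\omega>0$, the functions $g_1,g_0:[0,\infty)^2\to[\omega,1-\omega]$ are Lipschitz and nondecreasing in their first argument, and $g_1(u,v)+g_0(v,u)=1$.

The NA rule takes $g_a(u,v)=\sqrt{[u]}/(\sqrt{[u]}+\sqrt{[v]})$, where $[\cdot]$ is the projection onto $[1/C_{\sigma^2},C_{\sigma^2}]$. A fixed coin also satisfies the assumption. Define
$$w_a^*=g_a(\sigma_a^2,\sigma_b^2),\qquad V=\frac{\sigma_1^2}{w_1^*}+\frac{\sigma_0^2}{w_0^*}.$$
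The rule *targets the Neyman allocation* if $w_a^*=\sigma_a/\bar\sigma$, and then $V=\bar\sigma^2$. The NA rule does so whenever both variances lie in $[1/C_{\sigma^2},C_{\sigma^2}]$.

### 3.2 Recommendation rule

For $t\ge3$, let $\hat\mu_{a,t}$ be the projection of $\tilde\mu_{a,t}$ onto $[-C_\mu,C_\mu]$, as in Appendix D of Kato et al. (2022). The strategy recommends the arm with the larger value of
$$\hat\mu_a^{\rm AIPW}=\frac1T\sum_{t=1}^T\left(\frac{\mathbb 1[A_t=a](X_t-\hat\mu_{a,t})}{w_{a,t}}+\hat\mu_{a,t}\right),\tag{1}$$
with ties going to arm $1$. For $t\le2$, this estimator and all its variants use $w_{a,t}=1/2$ and $\hat\mu_{a,t}=0$.

**Assumption 3.2.** $|\mu_1|,|\mu_0|\le C_\mu\le\infty$.

The plug-in can then understate $\mu_1$ by at most $B_1=C_\mu+\mu_1$. It can overstate $\mu_0$ by at most $B_0=C_\mu-\mu_0$.

Both assumptions are in force unless we say otherwise. The variances and the functions $g_a$ are fixed throughout, and all constants may depend on them.

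### 3.3 Starvation rate

Let $p_a(n)=\mathbb P(A_3=\dots=A_{n+2}=b)$ be the probability that arm $a$ is skipped in the first $n$ randomized rounds. It does not depend on the means or on $C_\mu$.

**Proposition 3.3.** *The starvation rate $\ell_a=\lim_n-n^{-1}\log p_a(n)$ exists and lies in $(0,\infty)$. With $f(v)=-\log g_b(v,0)$,*
$$\ell_a=\lim_{r\to\infty}\ \inf_{x\in(0,\infty)^r}\frac1r\sum_{i=1}^r\left[f\Big(\sigma_b^2\frac{x_1+\dots+x_i}{i}\Big)+\frac{x_i-1-\log x_i}{2}\right].\tag{2}$$
*For a fixed coin, $\ell_a=-\log(1-w_a^*)$. For the NA rule, $\ell_a\sim1/(\sigma_b\sqrt{C_{\sigma^2}})$ as $C_{\sigma^2}\to\infty$.*

The proof is in Appendix B. Our results are expressed through
$$\beta=\min_a\frac{\ell_a}{B_a},\qquad\rho=\min_a\frac{\ell_a}{\sigma_a}.$$

## 4 Asymptotic optimality of the NA-AIPW strategy and its limits

We first show that there is no loss in the exponent when $\Delta$ is small and below $\beta V$.

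**Theorem 4.1 (Exact optimality).** *Suppose the rule targets the Neyman allocation. For each $\varepsilon\in(0,1)$ there are $\Delta_0,c>0$, independent of the means and of $C_\mu$, such that $\Delta\le\min\{\Delta_0,(1-\varepsilon)\beta V\}$ implies*
$$P_T\le c\,T^{c}\exp\Big(-\frac{T\Delta^2}{2\bar\sigma^2}\Big)\quad\text{for all }T\ge3.$$
*By Proposition 2.1, the exponent then equals $\Delta^2/(2\bar\sigma^2)$.*

The second theorem allows the budget, the gap and the truncation level to vary together. For $x>0$, define
$$J(x)=\min_{a}\ \min_{m\ge0,\ 0\le y\le B_a}\left\{\ell_am+\frac{y^2}{2\sigma_a^2}+\frac{(x-my)_+^2}{2TV}\right\}.\tag{3}$$

**Theorem 4.2 (Probability of misidentification).** *Along any sequence of values of $(T,\mu_1,\mu_0,C_\mu)$ with $J(T\Delta)\to\infty$ and $J(T\Delta)/T\to0$,*
$$-\log P_T=(1+o(1))\,J(T\Delta).$$

For finite $C_\mu$, the exponent is therefore described by the Huber function
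$$\Psi=\begin{cases}\Delta^2/(2V),&\Delta\le\beta V,\\ \beta\Delta-\beta^2V/2,&\Delta>\beta V.\end{cases}$$

**Corollary 4.3 (Finite truncation).** *For each $\varepsilon>0$ there is $\psi_0>0$, independent of the means and of $C_\mu<\infty$, such that $\Psi\le\psi_0$ implies*
$$(1-\varepsilon)\Psi\le\liminf_T-\frac1T\log P_T\le\limsup_T-\frac1T\log P_T\le(1+\varepsilon)\Psi.$$

*Proof.* If the middle term of (3) is dropped, $y=B_a$ is optimal and the minimum at $x=T\Delta$ is $T\Psi$. Hence
$$0\le J(T\Delta)-T\Psi\le\max_aB_a^2/(2\sigma_a^2).$$
If the claim failed, there would be counterexamples with $\Psi\to0$. For the $n$th one, choose a violating $T$ with $T\Psi\ge n(1+\max_aB_a^2/\sigma_a^2)$. This sequence contradicts Theorem 4.2. ∎

If $\Delta\ge(1+\varepsilon)\beta V$, then $\Psi$ is at most $1-\varepsilon^2/(1+\varepsilon)^2$ times $\Delta^2/(2V)$. So **the threshold in Theorem 4.1 is sharp**. On an interval of gaps that does not depend on $C_\mu$, NA-AIPW is exactly optimal below $(1-\varepsilon)\beta V$ and strictly suboptimal above $(1+\varepsilon)\beta V$.

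For bounded means and large truncation constants, Proposition 3.3 gives
$$\beta V\sim\frac{(\sigma_1+\sigma_0)^2}{C_\mu\sqrt{C_{\sigma^2}}\,\max_a\sigma_a}.$$
Since $\Psi\le\beta\Delta$, the corollary also applies to any fixed instance as $C_\mu\to\infty$. The exponent then vanishes like $\Delta\min_a\ell_a/C_\mu$.

**Corollary 4.4 (No truncation).** *Let $C_\mu=\infty$, let $\Delta$ be bounded, and let $T\Delta^2\to\infty$. Then*
$$-\log P_T\sim\min_{0\le s\le T\Delta}\left\{\frac32(\rho s)^{2/3}+\frac{(T\Delta-s)^2}{2TV}\right\}.$$
*The minimum equals $T\Delta^2/(2V)$ if and only if $\Delta\le2\rho^{1/2}V^{3/4}T^{-1/4}$. For every fixed gap,*
$$-\log P_T\sim\tfrac32(\rho\Delta T)^{2/3}.$$

*Proof.* The AM–GM inequality gives
$$\min_{my=s}\Big\{\ell m+\frac{y^2}{2\sigma^2}\Big\}=\frac32\Big(\frac{\ell s}{\sigma}\Big)^{2/3}.\tag{4}$$
So the displayed minimum is $J(T\Delta)$. It diverges and is $O(T^{2/3})$, so Theorem 4.2 applies.

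The point $s=0$ is optimal if and only if $T\Delta\le s/2+\frac32TV\rho^{2/3}s^{-1/3}$ for all $s\in(0,T\Delta]$. The right side has minimum $2s^*$, attained at $s^*=\rho^{1/2}(TV)^{3/4}$. This gives the stated condition. For fixed $\Delta$, the quadratic term forces $s\sim T\Delta$. ∎

*Proof sketch of Theorems 4.1 and 4.2.* For Theorem 4.1, we change measure to the closest instance with equal means. Under the Neyman allocation, the random part of the log-likelihood ratio cancels the leading term of the AIPW error. A Hardy-type inequality controls the remainder, apart from the errors imputed to a rarely pulled arm. Those errors have the required exponential moment when $\Delta/V$ is below $\beta$.

For Theorem 4.2, we split the experiment at a large multiple of $J(T\Delta)$. The later rounds behave like an i.i.d. sum, which gives the last term of (3). In the earlier rounds only one arm can be skipped for long, which gives the first two terms. The formal proofs are in Appendices C and D.

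## 5 Other recommendation rules

### 5.1 Plug-ins based on an arm's own rewards

One might hope to avoid $C_\mu$ by using a median, a shrinkage estimator, or a truncation level that grows with the number of pulls. None of these works.

**Theorem 5.1.** *Let $\varphi_k:\mathbb R^k\to\mathbb R$, $k\ge1$, be a strongly consistent sequence of estimators of the mean of every Gaussian law. In (1), let $\hat\mu_{a,t}$ be $\varphi_{N_{a,t}}$ applied to the past rewards of arm $a$. For $t\ge3$, let the probabilities $w_{a,t}\ge\omega$ be arbitrary functions of $T$ and the observed history. Then $T^{-1}\log P_T\to0$ on every instance.*

### 5.2 The guarded AIPW estimator

A remedy is to stop trusting an arm's mean while that arm has unusually few pulls. The *guarded* estimator is (1) with
$$\hat\mu_{a,t}=\begin{cases}\tilde\mu_{a,t},&N_{a,t}\ge\omega(t-1)/2,\\ \tilde\mu_{b,t},&\text{otherwise}.\end{cases}$$
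This plug-in depends only on the past, so the estimator is still unbiased and keeps its martingale structure. It needs no bound on the means.

**Theorem 5.2.** *With the guarded estimator, $\liminf_T-T^{-1}\log P_T>0$ on every instance. If the rule targets the Neyman allocation, there are $\Delta_0,c>0$ such that $P_T\le cT^c\exp(-T\Delta^2/(2\bar\sigma^2))$ for all $T\ge3$ and all means with $\Delta\le\Delta_0$.*

### 5.3 The DR and sample average estimators

Kato et al. (2022, Sections 5 and 6.2) conjecture that two further strategies are optimal under a small gap. NA-SA recommends the larger sample average. NA-DR replaces $w_{a,t}$ in (1) by the empirical frequency $N_{a,t}/(t-1)$. The conjecture is true for the first and false for the second.

**Theorem 5.3.**

*(i) With the sample average, $\liminf_T-T^{-1}\log P_T$ is positive at every gap. It is at least $(1-o(1))\Delta^2/(2V)$ as $\Delta\to0$.*

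*(ii) With the DR estimator, for every fixed instance and every finite $C_\mu$,*
$$-\log P_T\sim\frac32\Big(\frac6{\pi^2}\Big)^{1/3}(\rho\Delta T)^{2/3}.$$

Truncation does not protect the DR estimator. After an arm has been skipped for $m$ rounds, its next rewards enter the sum with weights of about $m,m/2,m/3,\dots$. The squares of these weights produce the factor $\pi^2/6$. The three theorems of this section are proved in Appendix E.

## 6 Discussion and related work

### 6.1 Optimality with a fixed budget

The closest results are the small-gap guarantees of Kato et al. (2022) and Kato (2023). They let $\Delta\to0$ with $C_\mu$ fixed, so they lie below our threshold. Theorem 4.1 confirms their conclusion and removes the remainder term. We do not use their martingale large deviation bounds.

Subexponential error is known to arise from the sampling rule. Wu and Zhou (2018) prove it for optimal computing budget allocation with a constant initial sample. Li and Wan (2026) prove it for every consistent procedure that tracks the optimal allocation for all Gaussian variances. Their theorem explains why some device like $C_{\sigma^2}$ is needed.

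Our negative results come from the estimator instead. They hold even for a fair coin, and by Theorem 5.3(i) the same data would support an exponentially accurate recommendation.

### 6.2 The AIPW and DR estimators

Work on these estimators in adaptive experiments has centered on variance and asymptotic normality (Hadad et al., 2021; Li and Zhao, 2026). Kato, Yasui and McAlinn (2020) show that an adaptive DR estimator has the same limit law as the AIPW estimator. Our results show that the tails of the two can still decay on different scales.

### 6.3 Origins of the techniques

The competition between many small contributions and one large one goes back to Nagaev (1969). Mori, Gradenigo and Majumdar (2021) analyze it for i.i.d. sums of Gaussian velocities times exponential durations, and find a transition at the same scale as in Corollary 4.4. Here the summands are dependent, and the estimator itself creates the product at the start of the experiment.

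The equal-means alternative in Appendix C is the one behind Proposition 2.1. Theorem 5.3(i) uses the independence of Gaussian sample means from variance-based sampling, as in Robbins, Simons and Starr (1967).

## 7 Conclusion

For NA-AIPW with a large truncation level, a small gap means $\Delta<\beta V$. Raising $C_\mu$ shrinks this range, and removing the truncation destroys exponential decay. The guarded estimator is exactly optimal for small gaps without any bound on the means.

We have not determined the exponent when $\Psi$ is of order one, nor the largest possible $\Delta_0$. The negative results are asymptotic, and we make no claim about the budgets at which they become visible in simulations.

## References

- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. *Winter Simulation Conference*.
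- Hadad, V., Hirshberg, D., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
- Kato, M. (2023). Locally optimal fixed-budget best arm identification in two-armed Gaussian bandits with unknown variances. arXiv:2312.12741.
- Kato, M. (2024). Generalized Neyman allocation for locally minimax optimal best-arm identification. arXiv:2405.19317.
- Kato, M., Ariu, K., Imaizumi, M., Nomura, M. and Qin, C. (2022). Optimal best arm identification in two-armed bandits with a fixed budget under a small gap. arXiv:2201.04469.
- Kato, M., Yasui, S. and McAlinn, K. (2020). The adaptive doubly robust estimator for policy evaluation in adaptive experiments and a paradox concerning logging policy. arXiv:2010.03792.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
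- Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.
- Li, Z. and Wan, Y. (2026). Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
- Mori, F., Gradenigo, G. and Majumdar, S. N. (2021). First-order condensation transition in the position distribution of a run-and-tumble particle in one dimension. arXiv:2107.00338.
- Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. *Theory Probab. Appl.* 14.
- Robbins, H., Simons, G. and Starr, N. (1967). A sequential analogue of the Behrens–Fisher problem. *Ann. Math. Statist.* 38.
- Wu, D. and Zhou, E. (2018). Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.

## Appendix A. Preliminaries

### A.1 Notation

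Let $s_1=-1$ and $s_0=1$. Write the $k$th reward of arm $a$ as $\mu_a+s_a\eta_{a,k}$, so that positive noise always favors the wrong arm. We call the i.i.d. $\mathcal N(0,\sigma_a^2)$ sequence $(\eta_{a,k})_{k\ge1}$ *stack $a$*. The two stacks and $(\gamma_t)$ are independent. Let $\bar\eta_{a,k}$ and $v_{a,k}$ be the empirical mean and variance of the first $k$ entries of stack $a$.

The arm sequence is a function of the stacks and $(\gamma_t)$ alone, and we let it continue past $T$. Let $\eta_t$ be the entry observed in round $t$, and put $G_t=\eta_t/\sigma_{A_t}$. Let $\mathcal F_t$ be generated by $(\gamma_j,A_j,X_j)_{j\le t}$. Then $G_t$ is standard normal, and $G_t$, $\gamma_t$ and $\mathcal F_{t-1}$ are independent.

Put $e_{a,t}=s_a(\hat\mu_{a,t}-\mu_a)$. For the truncated plug-in, $e_{a,t}$ is the projection of $\bar\eta_{a,N_{a,t}}$ onto an interval that contains $0$ and has right endpoint $B_a$.

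Misidentification is the event $Z>T\Delta$, where $Z=T\Delta-T(\hat\mu_1^{\rm AIPW}-\hat\mu_0^{\rm AIPW})$. By (1),
$$Z=2\eta_{1,1}+2\eta_{0,1}+\sum_{t=3}^T\xi_t,\qquad\xi_t=\frac{\eta_t-e_{A_t,t}}{w_{A_t,t}}+e_{1,t}+e_{0,t}.\tag{5}$$
Each $\xi_t$ has conditional mean zero given $\mathcal F_{t-1}$.

### A.2 Standard bounds

Apply the maximal inequality to the martingale $\exp(k(y\bar\eta_{a,k}-y^2/2)/\sigma_a^2)$. For $y>0$ it gives
$$\mathbb P\big(\sup_k\bar\eta_{a,k}\ge y\big)\le e^{-y^2/(2\sigma_a^2)}.\tag{6}$$

Let $\mathcal H_n$ be the event that $\sum_{k\le n}\eta_{a,k}^2\le4\sigma_a^2n$ for both arms. Chernoff's bound gives $\mathbb P(\mathcal H_n^c)\le2e^{-0.8n}$. On $\mathcal H_n$, the Cauchy–Schwarz inequality gives
$$|\bar\eta_{a,k}|\le2\bar\sigma\sqrt{n/k}\quad(k\le n),\qquad\sum_{k\le n}\big(|\eta_{a,k}|+|\bar\eta_{a,k}|\big)\le6\bar\sigma n.\tag{7}$$

We also use the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1). Let $W$ be a sum of $n$ i.i.d. centered variables with a fixed law, variance $V$ and finite moment generating function. If $L\to\infty$ and $L/n\to0$, then for $z\ge0$,
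$$L^{-1}\log\mathbb P(W>z\sqrt{nL})\to-z^2/(2V).\tag{8}$$
By monotonicity, the convergence is uniform for bounded $z$.

### A.3 Two lemmas on the sampling rule

For $0<\delta\le\omega/2$, let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that, for both arms,
$$|\bar\eta_{a,N_{a,t}}|\le\delta,\qquad|w_{a,t}-w_a^*|\le\delta,\qquad|N_{a,t}/(t-1)-w_a^*|\le\delta.$$

**Lemma A.1.** *There is $c=c(\delta)>0$ such that $\mathbb P(\mathcal G_t^c)\le c^{-1}e^{-ct}$ for all $t\ge3$.*

*Proof.* Each statement below fails with probability exponentially small in $t$.

By the Azuma–Hoeffding inequality, $|N_{a,t}-1-\sum_{j=3}^{t-1}w_{a,j}|\le\delta t/4$. Hence $N_{a,t}\ge\omega t/2$ for large $t$. Chernoff bounds, summed over $k\ge\omega t/2$, put all the corresponding pairs $(\bar\eta_{a,k},v_{a,k})$ in any prescribed neighborhood of $(0,\sigma_a^2)$. This gives the first two conditions, for any $\delta$.

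Now apply the second condition, with $\delta/4$, to every $j\in[\delta t/4,t)$. With the Azuma–Hoeffding bound, this gives the third. ∎

**Lemma A.2.** *For each $\varepsilon>0$ there is $c$ such that the following holds for all sufficiently small $\kappa>0$. For all integers $1\le m\le n$ and every event $E$ determined by stack $a$,*
$$\mathbb P\big(\{N_{a,m+2}\le\kappa n\}\cap E\big)\le c\,e^{-\ell_am+\varepsilon n}\,\mathbb P(E).$$

*Proof.* An arm that has been pulled once has empirical variance zero. Therefore
$$p_a(j)=\mathbb E\prod_{i=1}^jg_b(v_{b,i},0).\tag{9}$$
At most $\sum_{i\le\kappa n}\binom ni\le(e/\kappa)^{\kappa n}$ sequences $(A_3,\dots,A_{m+1})$ satisfy $N_{a,m+2}\le\kappa n$. Each contains at least $j=(m-\lfloor\kappa n\rfloor)_+$ pulls of $b$.

Given the stacks, the probability of such a sequence is the product of its sampling probabilities. Since $g_b$ is nonincreasing in its second argument, this product is at most $\prod_{i\le j}g_b(v_{b,i},0)$. This bound is independent of stack $a$.

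So the probability in the lemma is at most $(e/\kappa)^{\kappa n}p_a(j)\mathbb P(E)$. Proposition 3.3 gives $p_a(j)\le ce^{-\ell_aj+\varepsilon j/2}$. It remains to take $\kappa\log(e/\kappa)+\kappa\ell_a\le\varepsilon/2$. ∎

## Appendix B. Proof of Proposition 3.3

Write $v_j=v_{b,j}$. By (9), $p_a(n)=\mathbb E\exp(-\sum_{j\le n}f(v_j))$. Helmert's transformation gives $jv_j=\sigma_b^2(\chi_2+\dots+\chi_j)$ with i.i.d. $\chi^2_1$ variables $\chi_i$. In particular, $jv_j$ is nondecreasing.

Fix $r$ and let $n_i=\lfloor in/r\rfloor$. For $i\ge1$ and $n_i<j\le n_{i+1}$,
$$\frac{n_i}{n_{i+1}}v_{n_i}\le v_j\le\frac{n_{i+1}}{n_i}v_{n_{i+1}}.$$
The function $f\circ\exp$ is bounded, monotone and continuous. So it is uniformly continuous, with a bounded modulus $\varpi$. For large $n$,
$$f(v_{n_{i+1}})-\varpi(2/i)\le f(v_j)\le f(v_{n_i})+\varpi(2/i).$$
Summing over $j$ gives the deterministic bound
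$$\Big|\frac1n\sum_{j\le n}f(v_j)-\frac1r\sum_{i\le r}f(v_{n_i})\Big|\le\varepsilon_r+o(1),$$
where $\varepsilon_r\to0$ as $r\to\infty$.

The $r$ block averages of $(\chi_j)$ are independent. By Cramér's theorem, they satisfy a large deviation principle with speed $n$ and rate $\sum_i(x_i-1-\log x_i)/(2r)$. By Varadhan's lemma, the upper and lower limits of $-n^{-1}\log p_a(n)$ are both within $\varepsilon_r$ of the infimum in (2). Letting $r\to\infty$ proves existence and (2).

Formula (2) gives $0<\inf f\le\ell_a\le f(\sigma_b^2)$, which settles the fixed coin. For the NA rule, $f(v)=\log(1+(C_{\sigma^2}[v])^{-1/2})$. For any $\delta\in(0,1)$,
$$p_a(n)\le\mathbb P\big(\exists j\ge\delta n:\ v_j>(1+\delta)\sigma_b^2\big)+e^{-(1-\delta)nf((1+\delta)\sigma_b^2)}.$$
The first term decays at a positive exponential rate that does not depend on $C_{\sigma^2}$. So $\ell_a\ge(1-\delta)f((1+\delta)\sigma_b^2)$ for large $C_{\sigma^2}$. Together with $\ell_a\le f(\sigma_b^2)$, this gives the last claim. ∎

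## Appendix C. Proof of Theorem 4.1

Call a random variable $Y$ *tame* if $\mathbb Ee^{s|Y|}\le cT^c$ for some $s,c>0$ that do not depend on $T$, the means or $C_\mu$. Constant multiples and finite sums of tame variables are tame. Define
$$M_{a,t}=\frac1t\max_{k\le t}\Big|\sum_{i\le k}\eta_{a,i}\Big|,\qquad M'_{a,t}=\frac1t\max_{k\le t}\Big|\sum_{i\le k}(\eta_{a,i}^2-\sigma_a^2)\Big|.$$

**Lemma C.1.** *The variable $H=\sum_a\sum_{t\le T}\big(M_{a,t}^2+\min\{1,(M'_{a,t})^2\}\big)$ is tame.*

*Proof.* Fix $a$. Split the indices into blocks $[2^i,2^{i+1})$ with $0\le i\le\log_2T$. Let $h_i$ be the largest absolute partial sum of the $\eta_{a,k}$ within block $i$. Define $h_i'$ in the same way for $\eta_{a,k}^2-\sigma_a^2$.

For $t$ in block $j$, we have $M_{a,t}\le2^{-j}\sum_{i\le j}h_i$. Young's convolution inequality gives
$$\sum_tM_{a,t}^2\le\sum_j\Big(\sum_{i\le j}2^{-(j-i)/2}\,2^{-i/2}h_i\Big)^2\le12\sum_i2^{-i}h_i^2.$$
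For $M'$, apply the same bound to the terms with $h_i'\le2^i$. If the remaining terms have sum $h$, use $\sum_j2^j\min\{1,4^{-j}h^2\}\le4h$. Combining the two parts,
$$\sum_t\min\{1,(M'_{a,t})^2\}\le24\sum_i\min\{h_i',2^{-i}(h_i')^2\}.$$

By the maximal forms of the Gaussian and Bernstein inequalities, each of $2^{-i}h_i^2$ and $\min\{h_i',2^{-i}(h_i')^2\}$ exceeds $u$ with probability at most $2e^{-cu}$. So each has exponential moment at most $3$ at $c/2$. The blocks are independent, so each of the two sums over $i$ has exponential moment at most $3^{1+\log_2T}$. ∎

We now prove the theorem. Renaming $\varepsilon$, we may assume $\varepsilon<1/2$ and $\lambda:=\Delta/V\le(1-2\varepsilon)\beta$.

**Step 1: change of measure.** Let $\mathbb Q$ be the law of the experiment when both means equal
$$\bar\mu=\mu_1-\Delta w_1^*=\mu_0+\Delta w_0^*.$$
In this appendix, $\eta$, $G$, $e$ and $Z$ are defined relative to that instance, and expectations are under $\mathbb Q$. Misidentification is now the event $Z>0$. Since $\mu_0\le\bar\mu\le\mu_1$, we still have $e_{a,t}\le B_a$ and $|e_{a,t}|\le|\bar\eta_{a,N_{a,t}}|$.

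Under the true instance, $G_t$ has mean $-\Delta/\bar\sigma=-\lambda\bar\sigma$, whichever arm is pulled. Hence
$$P_T=e^{-T\Delta^2/(2V)}\,\mathbb E\big[e^{-\lambda\bar\sigma\sum_{t\le T}G_t}\mathbb 1[Z>0]\big]\le e^{-T\Delta^2/(2V)}\,\mathbb Ee^{\lambda R},$$
where $R=Z-\bar\sigma\sum_{t\le T}G_t$. It suffices to show that $\mathbb Ee^{\lambda R}\le cT^c$.

**Step 2: the last starved round.** Say that arm $a$ is *starved* in round $t\ge3$ if $N_{a,t}\le\kappa t$. Let $t_a$ be the last such round up to $T$, or $0$ if there is none. For small $\kappa$, Lemma A.2 with $m=t-2$ and $n=t$ gives
$$\mathbb Q(t_a=t)\le ce^{-(1-\varepsilon/4)\ell_at}.$$
If $0<t_b\le t_a$, then $t_b-1=N_{a,t_b}+N_{b,t_b}\le2\kappa t_a$. Decrease $\kappa$ so that $2\kappa\ell_b\le\varepsilon\ell_a/4$ for both choices of $a$. On $\{t_b\le t_a\}$ we then have
$$(1-\varepsilon)(\ell_1t_1+\ell_0t_0)\le(1-3\varepsilon/4)\ell_at_a+\ell_b.$$
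Summing over $a$ and $t$ gives
$$\mathbb Ee^{(1-\varepsilon)(\ell_1t_1+\ell_0t_0)}\le c.\tag{10}$$
In particular, $t_1$ and $t_0$ are tame.

**Step 3: decomposition.** Write $e_{a,t}=e'_{a,t}+e''_{a,t}$, where $e'_{a,t}$ equals $e_{a,t}$ if $a$ is starved in round $t$ and is zero otherwise. By (5), $R=R_0+R_1+R_2+R_3$, where
$$R_0=\sum_{t=3}^T(e'_{1,t}+e'_{0,t}),\qquad R_1=(2\sigma_1-\bar\sigma)G_1+(2\sigma_0-\bar\sigma)G_2,\qquad R_2=-\sum_{t=3}^T\frac{e'_{A_t,t}}{w_{A_t,t}},$$
$$R_3=\sum_{t=3}^Td_t,\qquad d_t=\Big(\frac{\sigma_{A_t}}{w_{A_t,t}}-\bar\sigma\Big)G_t+\sum_a\Big(1-\frac{\mathbb 1[A_t=a]}{w_{a,t}}\Big)e''_{a,t}.$$
The variable $R_1$ is Gaussian, hence tame. Different pulls of an arm have different values of $N_{a,t}$, so
$$|R_2|\le\frac1\omega\sum_a\sum_{k\le t_a}|\bar\eta_{a,k}|\le\frac{t_1+t_0+H}{\omega}.$$
Thus $R_2$ is tame.

For $R_3$, let $u_t=|w_{1,t}-w_1^*|^2+\sum_a(e''_{a,t})^2$ and $U=\sum_{t=3}^Tu_t$. If $a$ is not starved in round $t$, then
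$$|e_{a,t}|\le M_{a,t}/\kappa,\qquad|\tilde\sigma_{a,t}^2-\sigma_a^2|\le M'_{a,t}/\kappa+M_{a,t}^2/\kappa^2.$$
Now use that $g_1$ is Lipschitz, that $|w_{1,t}-w_1^*|\le1$, and that $\min\{1,M^4\}\le M^2$. These give $U\le c(H+t_1+t_0)$, so $U$ is tame.

Because $\sigma_a/w_a^*=\bar\sigma$, the coefficient of $G_t$ in $d_t$ is at most $\bar\sigma|w_{1,t}-w_1^*|/\omega$ in absolute value. Integrate over $G_t$, then apply Hoeffding's lemma to $A_t$. This gives
$$\mathbb E[e^{sd_t}\mid\mathcal F_{t-1}]\le e^{c_1s^2u_t}\quad\text{for all real }s.$$
So $\exp(2sR_3-4c_1s^2U)$ has mean at most one. By Cauchy–Schwarz, $\mathbb Ee^{sR_3}\le(\mathbb Ee^{4c_1s^2U})^{1/2}$. Hence $R_3$ is tame.

**Step 4: conclusion.** We have
$$\lambda R_0\le\lambda(B_1t_1+B_0t_0)\le(1-2\varepsilon)(\ell_1t_1+\ell_0t_0).$$
Apply Hölder's inequality with exponents $(1-\varepsilon)/(1-2\varepsilon)$ and $q=(1-\varepsilon)/\varepsilon$. By (10),
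$$\mathbb Ee^{\lambda R}\le c\,\big(\mathbb Ee^{q\lambda|R_1+R_2+R_3|}\big)^{1/q}.$$
Since $R_1+R_2+R_3$ is tame, this is at most $cT^c$ once $\Delta\le\Delta_0$. The constant $\Delta_0$ does not depend on the means or on $C_\mu$. ∎

## Appendix D. Proof of Theorem 4.2

### D.1 The later rounds

Let $L$ be any sequence with $L\to\infty$ and $L/T\to0$. Call an event *rare* if its probability is $O(e^{-2L})$. Implied constants may depend on the fixed parameters $\varepsilon,\delta,K,\kappa$, but not on $T$, the means or $C_\mu$.

Let $\tau=\lceil KL\rceil$ with $K\ge3+2/\min_a\ell_a$. Then $\mathcal H_\tau^c$ is rare. By Lemma A.1, $\mathcal G=\bigcap_{t>\tau}\mathcal G_t$ has a rare complement once $K$ is large in terms of $\delta$. We always take $K$ this large.

Let $A_t^*=\mathbb 1[\gamma_t\le w_1^*]$ and $\xi_t^*=\sigma_{A_t^*}G_t/w^*_{A_t^*}$. The $\xi_t^*$ are i.i.d. and centered, with variance $V$. So $W=\sum_{t=\tau+1}^T\xi_t^*$ is independent of $\mathcal F_\tau$ and satisfies (8) with $n\sim T$.

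**Lemma D.1.** *Suppose that $|e_{a,t}|\le\delta$ on $\mathcal G_t$. For each $\varepsilon>0$ and all sufficiently small $\delta$, the event $|\sum_{t=\tau+1}^T\xi_t-W|>\varepsilon\sqrt{TL}$ is rare.*

*Proof.* The variables $d_t=(\xi_t-\xi_t^*)\mathbb 1[\mathcal G_t]$ are martingale differences. For a constant $c$ independent of $\delta$,
$$|d_t|\le c(1+|G_t|)\big(\delta+\mathbb 1[A_t\ne A_t^*]\big)\mathbb 1[\mathcal G_t].$$
On $\mathcal G_t$, the event $A_t\ne A_t^*$ has conditional probability at most $\delta$, and it is independent of $G_t$. So $\mathbb E[d_t^2e^{|d_t|}\mid\mathcal F_{t-1}]\le c_1\delta$, with $c_1$ independent of $\delta$. It follows that $\mathbb E[e^{sd_t}\mid\mathcal F_{t-1}]\le e^{c_1\delta s^2/2}$ for $|s|\le1$.

Take $|s|=\varepsilon\sqrt{L/T}/(c_1\delta)$, which tends to zero. Then
$$\mathbb P\Big(\Big|\sum_{t=\tau+1}^Td_t\Big|>\varepsilon\sqrt{TL}\Big)\le2e^{-\varepsilon^2L/(2c_1\delta)}.$$
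Choose $\delta\le\varepsilon^2/(4c_1)$ and discard $\mathcal G^c$. ∎

### D.2 Reduction to the imputed errors

From now on, $x=T\Delta$ and $L=J(x)$. We need three facts:
$$\sqrt{TL}\le\frac{x}{\sqrt{2V}},\qquad L\min\{B_a,\sigma_a\sqrt L\}\le4\ell_ax,\qquad J(\theta x')\le\theta^2J(x')\quad(\theta\ge1,\ x'>0).\tag{11}$$
The first follows by taking $m=y=0$ in (3), and it implies $L=o(x)$. For the second, take $m=L/(4\ell_a)$ and $y=\min\{B_a,\sigma_a\sqrt L\}$. If $my\ge x$, then $J(x)\le3L/4$, a contradiction. For the third, replace $m$ by $\theta m$.

Fix a small $\varepsilon>0$, and let $D_a=\sum_{t=3}^\tau e_{a,t}$. On $\mathcal H_\tau$, (7) gives $\sum_{t=3}^\tau|\eta_t-e_{A_t,t}|\le12\bar\sigma\tau$, because each entry and each running mean appears at most once. So the first $\tau$ rounds contribute $D_1+D_0+O(L)$ to (5). By Lemma D.1 and (11), we can fix $\delta$ and $K$ so that, outside a rare event,
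$$|Z-D_1-D_0-W|\le\varepsilon x.\tag{12}$$

### D.3 Upper bound on the probability

For small $\kappa$, define the $\mathcal F_\tau$-measurable variables
$$m_a=\#\{3\le t\le\tau:N_{a,t}\le\kappa\tau\},\qquad y_a=\max_{3\le t\le\tau}(e_{a,t})_+\le B_a.$$
On $\mathcal H_\tau$, (7) gives $D_a\le m_ay_a+2\bar\sigma\tau/\sqrt\kappa=m_ay_a+O(L)$.

The rounds counted by $m_a$ are $3,\dots,m_a+2$. Since $N_{1,t}+N_{0,t}=t-1$, we get $\min_am_a\le2\kappa\tau$. By (6), $y_a\le2\sigma_a\sqrt L$ outside a rare event. By (11), the arm with the smaller $m_a$ then satisfies $m_ay_a\le32\kappa K\ell_ax$. This is at most $\varepsilon x$ for small $\kappa$.

Hence, outside a rare event, $Z>x$ implies $m_ay_a+W\ge(1-3\varepsilon)x$ for some $a$. For that arm, (3) and (11) give
$$\ell_am_a+\frac{y_a^2}{2\sigma_a^2}+\frac{W_+^2}{2TV}\ge J((1-3\varepsilon)x)\ge(1-3\varepsilon)^2L.\tag{13}$$

Fix $u_1,u_2,u_3\in[0,1]$. The probability that the three terms in (13) are at least $u_1L$, $u_2L$ and $u_3L$, respectively, is at most
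$$\exp\big(-(u_1+u_2+u_3-\varepsilon+o(1))L\big).$$
To see this, first factor out $W$ by independence and use (8). Then apply Lemma A.2 with $n=\tau$, tolerance $\varepsilon/K$, and the event in (6) as $E$. A condition with $u_i=0$ is simply omitted.

Finally, divide each term of (13) by $L$, cap it at one, and round it down to a multiple of $\varepsilon$. A union bound over the finitely many outcomes gives
$$P_T\le\exp\big(-((1-3\varepsilon)^2-4\varepsilon+o(1))L\big).$$

### D.4 Lower bound on the probability

Let $(a,m,y)$ attain $J((1+3\varepsilon)x)$, which is at most $(1+3\varepsilon)^2L$. Put $z=((1+3\varepsilon)x-my)_+$ and $n=\lceil m+\varepsilon L\rceil$. By the choice of $K$, we have $n+2\le\tau$ eventually. Define $E\in\mathcal F_\tau$ by
$$A_3=\dots=A_{n+2}=b,\qquad\eta_{a,1}\ge y,\qquad e_{a,t}\ge-2\sigma_a\quad(3\le t\le\tau).$$
The first condition depends only on stack $b$ and $(\gamma_t)$. Given the second condition, the third holds if all running means of $\eta_{a,2},\eta_{a,3},\dots$ are at least $-2\sigma_a$. By independence and (6),
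$$\mathbb P(E)\ge p_a(n)\,\mathbb P(\eta_{a,1}\ge y)\,(1-e^{-2}).$$
We have $y=O(\sqrt L)$ and $z=O(\sqrt{TL})$. So Proposition 3.3, the Gaussian tail estimate and (8) give
$$\mathbb P(E\cap\{W>z\})\ge\exp\big(-((1+3\varepsilon)^2+\ell_a\varepsilon+o(1))L\big).$$
For small $\varepsilon$, rare events are negligible compared with this probability.

On $E$ we have $D_a\ge my-2\sigma_a\tau$. On $E\cap\mathcal H_\tau$ we also have $|D_b|=O(L)$. Indeed, the rounds $t\le n+2$ use each $\bar\eta_{b,k}$ at most once, and later rounds have $N_{b,t}\ge\varepsilon L$, so (7) bounds both parts.

By (12), on $E\cap\{W>z\}$ and outside a rare event,
$$Z\ge my+z-\varepsilon x-O(L)\ge(1+2\varepsilon)x-O(L)>x.$$
Letting $\varepsilon\to0$ in the upper and lower bounds proves the theorem. ∎

## Appendix E. Proofs for Section 5

### E.1 Proof of Theorem 5.1

Let $e_a(k)$ be the value of $e_{a,t}$ when $N_{a,t}=k$. It is a function of stack $a$, and it tends to zero almost surely.

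Fix $M>2\max\{\Delta,\sigma_0/\omega\}$. Consistency at the mean $\mu_1-2M$ gives a $k$ for which $\varphi_k\le\mu_1-M$ has positive probability under that mean. Gaussian laws on $\mathbb R^k$ are equivalent, so $p:=\mathbb P(e_1(k)\ge M)>0$.

Let $n=\lceil2\Delta T/M\rceil$. Let $\mathbb Q$ describe the experiment that forces arm $1$ in rounds $3,\dots,k+1$ and arm $0$ in the next $n$ rounds. The weights and the estimator are computed by the original formulas. Each forced choice has probability at least $\omega$ in the original experiment, so
$$P_T\ge\omega^{k+n}\,\mathbb Q(Z>T\Delta).$$

Under $\mathbb Q$, we split (5) into three parts.

- The first $k+1$ rounds contribute $O(1)$ in probability.
- The next $n$ rounds contribute at least $ne_1(k)-\omega^{-1}\sum_{j\le n}(|\eta_{0,j+1}|+|e_0(j)|)$. Almost surely, this is at least $n(e_1(k)-\sigma_0/\omega-o(1))$.
- In the remaining rounds, the variables $\xi_t\mathbb 1[\max_a|e_{a,t}|\le T^{1/4}]$ are martingale differences with variance $O(\sqrt T)$. All the indicators equal one with probability tending to one, since $\sup_{a,j}|e_a(j)|<\infty$. So these rounds contribute $o(T)$ in probability.

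Since $M-\sigma_0/\omega>M/2$, we obtain $\liminf_T\mathbb Q(Z>T\Delta)\ge p$. Hence
$$\limsup_T-\frac1T\log P_T\le\frac{2\Delta}{M}\log\frac1\omega.$$
Let $M\to\infty$. ∎

### E.2 Proof of Theorem 5.2

The guarded plug-in is always the running mean of an arm with at least $\omega(t-1)/2\ge\omega t/3$ pulls.

For the second claim, follow Appendix C with $\varepsilon=1/4$. Under $\mathbb Q$ the two means are equal, so $|e_{a,t}|\le3(M_{1,t}+M_{0,t})/\omega$ in every round. We may therefore take $e'=0$ and $e''=e$ in Step 3. Then $R_0=R_2=0$, and $U$ is still tame. So $R$ is tame, and Step 1 gives the claim.

For the first claim, fix an instance and any sequence $L\to\infty$ with $L=o(T)$. On $\mathcal G_t$ each arm uses its own mean, so Lemma D.1 applies. On $\mathcal H_\tau$, we have $|e_{a,t}|\le\Delta+2\bar\sigma\sqrt{3\tau/(\omega t)}$ for $3\le t\le\tau$. So the first $\tau$ rounds contribute $O(L)$ to $Z$. Since $T\Delta/\sqrt{TL}\to\infty$, (8) gives $P_T=O(e^{-2L})$.

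Suppose that $-\log P_T=o(T)$ along a subsequence. Taking $L=\sqrt T-\log P_T$ there gives $P_T=O(P_T^2e^{-2\sqrt T})$, which is impossible. ∎

### E.3 Proof of Theorem 5.3

**Part (i).** The event $\{N_{1,T+1}=n_1,N_{0,T+1}=n_0\}$ is determined by $(\gamma_t)$ and the variances $(v_{a,k})_{k\le n_a}$. These are independent of $(\bar\eta_{1,n_1},\bar\eta_{0,n_0})$. So, given the final counts, the difference of the sample averages is Gaussian with mean $\Delta$ and variance $\sum_a\sigma_a^2/n_a$.

On $\mathcal G_{T+1}$, we have $N_{a,T+1}\ge(1-\delta/\omega)w_a^*T$. By Lemma A.1,
$$P_T\le\exp\Big(-\Big(1-\frac\delta\omega\Big)\frac{T\Delta^2}{2V}\Big)+c^{-1}e^{-cT},$$
where $c=c(\delta)$ does not depend on $\Delta$. Both claims follow.

**Part (ii).** Let $\zeta=\pi^2/6$, $x=T\Delta$ and $L=\frac32(\rho x/\sqrt\zeta)^{2/3}$. We use $\tau$, $\mathcal G$, $m_a$ and the term *rare* as in Appendix D. Note that $\tau^{3/2}=O(T)$. Formula (5) holds with $1/w_{A_t,t}$ replaced by $(t-1)/N_{A_t,t}$. Fix a small $\varepsilon>0$.

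*Later rounds.* Work on $\mathcal G\cap\mathcal H_T$, whose complement is rare. For $t>\tau$, we have $|e_{a,t}|\le\delta$ and $|(t-1)/N_{a,t}-1/w_a^*|\le2\delta/\omega^2$. We also have $\sum_{t\le T}|\eta_t|\le12\bar\sigma T$ and
$$\Big|\sum_{\tau<t\le T:\,A_t=a}\eta_t\Big|=\big|N_{a,T+1}\bar\eta_{a,N_{a,T+1}}-N_{a,\tau+1}\bar\eta_{a,N_{a,\tau+1}}\big|\le2\delta T.$$
So these rounds contribute at most $c\delta T$ in absolute value, with $c$ independent of $\delta$. Fix $\delta$ so that this is at most $\varepsilon x$, and then fix $K$.

*Earlier rounds.* Work on $\mathcal H_\tau$. Since $|e_{a,t}|\le2C_\mu$, the plug-in terms and the first two rounds contribute $O(\tau\log T)=o(T)$. What remains is
$$\sum_a\sum_{k\ge1}\frac{c_{a,k}\,\eta_{a,k+1}}{k}.$$
Here $c_{a,k}=t-1$ if pull number $k+1$ of arm $a$ occurs in a round $t\le\tau$, and $c_{a,k}=0$ otherwise.

By Cauchy–Schwarz, the terms with $k>r$ total at most $4\bar\sigma\tau^{3/2}/\sqrt r$ in absolute value. Fix $r$ so that this is at most $\varepsilon x$, and so that $\zeta_r:=\sum_{k\le r}k^{-2}\ge\zeta/(1+\varepsilon)$. Put $S_a=\sum_{k\le r}c_{a,k}\eta_{a,k+1}/k$. Outside a rare event,
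$$|Z-S_1-S_0|\le3\varepsilon x.\tag{14}$$

*Upper bound.* For large $T$ we have $r\le\kappa\tau$, so $c_{a,k}\le m_a+1$ for $k\le r$. Hence
$$|S_a|\le(m_a+1)Y_a,\qquad Y_a=\Big(\zeta\sum_{k\le r}\eta_{a,k+1}^2\Big)^{1/2}.$$
The variable $Y_a$ depends only on stack $a$. The $\chi_r^2$ tail gives $\mathbb P(Y_a^2\ge2\zeta\sigma_a^2uL)=e^{-(u+o(1))L}$ for fixed $u\ge0$. In particular, $Y_a\le3\sigma_a\sqrt{\zeta L}$ outside a rare event.

Since $\min_am_a\le2\kappa\tau$, the arm with the smaller $m_a$ then contributes at most $\varepsilon x$ for small $\kappa$. So, outside a rare event, $Z>x$ implies $m_aY_a\ge(1-5\varepsilon)x$ for some $a$. By (4),
$$\ell_am_a+\frac{Y_a^2}{2\zeta\sigma_a^2}\ge(1-5\varepsilon)^{2/3}L.$$
Lemma A.2 and the rounding argument of Section D.3 give
$$P_T\le\exp\big(-((1-5\varepsilon)^{2/3}-3\varepsilon+o(1))L\big).$$

*Lower bound.* Let $a$ attain $\rho$. By (4), there are $m,y$ with
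$$my=(1+4\varepsilon)x,\qquad\ell_am+\frac{y^2}{2\zeta\sigma_a^2}=(1+4\varepsilon)^{2/3}L.$$
Consider the event that $A_3=\dots=A_{\lceil m\rceil+2}=b$ and that $\eta_{a,k+1}\ge y/(k\zeta_r)$ for all $k\le r$. By independence, its probability is
$$\exp\Big(-\ell_am-\frac{y^2}{2\zeta_r\sigma_a^2}+o(L)\Big)\ge\exp\big(-((1+\varepsilon)(1+4\varepsilon)^{2/3}+o(1))L\big).$$
For small $\varepsilon$, rare events are negligible in comparison.

On $\mathcal G$, arm $a$ has at least $\omega\tau/2>r+1$ pulls by round $\tau$. On the event above we therefore have $c_{a,k}\ge m$ for $k\le r$, so $S_a\ge my$. We also have $c_{b,k}=k+1$ for $k\le r$, so $S_b=O(\sqrt L)$ on $\mathcal H_\tau$. By (14), $Z>x$ outside a rare event. Letting $\varepsilon\to0$ completes the proof. ∎
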